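\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{No Line Search Globalizes the Cayley Transform Method for
Inverse Toeplitz Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove lower bounds for the Cayley transform method, run in exact
arithmetic with arbitrary step lengths and inner tolerances, on the
inverse Toeplitz eigenvalue problem with distinct eigenvalues. Up to a
null set, the starting points split into $\binom{n}{\lfloor n/2\rfloor}$
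nonempty open cones that do not depend on the prescribed spectrum. For
every $n\ge5$ and every spectrum, the method fails on at least one
whole cone. On all but an exponentially small fraction of the cones,
its Frobenius residual stays above $g\sqrt n$, where $g$ is the
smallest prescribed gap. For spectra made of sufficiently close pairs,
the successful starting points have Frobenius solid angle tending to
zero as $n\to\infty$. The proofs rest on inequalities between the even
and odd spectra of an arbitrary real symmetric Toeplitz matrix.
\end{abstract}

\section{Introduction}

For $\vc=(c_1,\ldots,c_n)^\top\in\R^n$, let
\begin{equation}\label{eq:A}
A(\vc)=\bigl[c_{|i-j|+1}\bigr]_{i,j=1}^n ,
\end{equation}
with eigenvalues $\lambda_1(\vc)\le\cdots\le\lambda_n(\vc)$. The inverse
Toeplitz eigenvalue problem (ITEP) with data
$\lambda_1^*<\cdots<\lambda_n^*$ asks for $\vc$ such that
\begin{equation}\label{eq:ITEP}
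\lambda_i(\vc)=\lambda_i^*,\qquad i=1,\ldots,n.
\end{equation}
It is a standard test for algorithms for affine inverse eigenvalue
problems \cite{CG,Trench}, and Landau \cite{Landau} proved that it always
has a solution.

The Cayley transform method of Friedland, Nocedal and Overton \cite{FNO}
computes eigenvectors only at the starting point, and afterwards updates
them by orthogonal transformations. Local convergence is known for this
method and for its inexact \cite{BCM} and Ulm-like \cite{SL} versions.
Ling and Xu \cite{LX} added backtracking on the Rayleigh quotients in
order to allow arbitrary starting points. Their convergence theorem
assumes an accumulation point with invertible Jacobian, while their
experiments on the ITEP succeed from every starting point reported. It is
therefore natural to ask whether this line search, or a better one, solves
the ITEP from all or almost all starting points.

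The answer depends on parity. The eigenvectors of $A(\vc)$ can be chosen
even or odd under reversal of the coordinates \cite{CB}, and the
importance of this splitting for Newton-type methods is well known
\cite{CG,Trench}. Delsarte and Genin \cite{DG} proved that the even and odd
parts of an eigenspace differ in dimension by at most one, and that some
assignments of parities are impossible for suitable spectra. Beckermann's
bound for positive definite Hankel matrices \cite{Beck} restricts the two
extreme assignments, in which all even eigenvalues lie on one side of all
odd ones. For matrices generated by a fixed symbol, see \cite{flip}. We
know of no earlier result that bounds the number of possible assignments
for an arbitrary given spectrum.

In this paper we show that the answer is negative for every line search,
in exact arithmetic. All $\binom{n}{\lfloor n/2\rfloor}$ assignments of
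parities occur on open cones of starting points (Theorem~\ref{th:all}).
For every spectrum with $n\ge5$, at least one cone consists entirely of
failures (Theorem~\ref{th:every}). At most
$2^{n+1}\exp(-10^{-13}n/M^2)$ cones allow the residual to reach
$Mg\sqrt n$, where $g$ is the smallest gap and $M$ is a positive integer.
The order $n/M^2$ in the underlying parity bound is optimal
(Theorem~\ref{th:main}). Counting cones is not the same as measuring
them, so we also prove that, when the eigenvalues come in close pairs, the
successful starting points have Frobenius solid angle
$O((\log n)^{-\beta})$ for some $\beta>0$ (Theorem~\ref{th:angle}). The
constants in these last two theorems are poor, and their content is
asymptotic.

Our main tool is displacement structure. The passage from Toeplitz to
Cauchy-like matrices is classical \cite{GKO}, and the use of rational
functions in a displacement equation follows Beckermann and Townsend
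\cite{BT}. They bound singular values when the spectra are known. In our
equation the singular values are known and we deduce constraints on the
spectra.

Section 2 describes the iterations and the cones. Section 3 proves the
parity inequalities and the lower bounds for arbitrary spectra. Section 4
treats random starting points, and Section 5 applies the results to the
Toeplitz experiment of \cite{LX}.

\section{Cayley Iterations and Parity Patterns}

Let $\|\cdot\|$ and $\|\cdot\|_F$ be the 2-norm and the Frobenius norm, and
let $n\ge2$. We write $\lambda^*=(\lambda_i^*)$,
$\Lambda^*=\diag(\lambda^*)$ and $g=\min_i(\lambda_{i+1}^*-\lambda_i^*)>0$.

A \emph{Cayley iteration} starts from $\vc^0$ and an orthogonal matrix $P_0$
of eigenvectors of $A(\vc^0)$, ordered by increasing eigenvalue. At step $k$
it chooses $\vc^{k+1},\tilde\vc^k\in\R^n$ and $\theta_k\in\R$ \emph{by any
rule}, forms the skew-symmetric matrix with entries
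\[
[Y_k]_{ij}=\theta_k\,
\frac{[P_k^\top A(\tilde\vc^k)P_k]_{ij}}{\lambda_j^*-\lambda_i^*},
\qquad i\ne j,
\]
and sets $P_{k+1}=P_k(I+\frac12Y_k)(I-\frac12Y_k)^{-1}$. This covers the
Cayley methods of \cite{FNO,BCM,SL} and the backtracking algorithms of
\cite{LX}, with any merit function and any forcing terms. It does not
cover methods that recompute and reorder the eigenvectors, or that choose
$P_0$ independently of $\vc^0$. The \emph{residual} is the quantity in the
stopping test of \cite{LX},
\[
\varepsilon_k=\|P_k^\top A(\vc^k)P_k-\Lambda^*\|_F ,
\]
and we say that the iteration \emph{fails} if $\inf_k\varepsilon_k>0$.

Let $K$ be the matrix that reverses the coordinates. It commutes with every
$A(\vc)$. The spaces $V^\pm=\ker(K\mp I)$ of even and odd vectors have
dimensions $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. A \emph{pattern} is an
element of
\[
\Sigma_n=\bigl\{s\in\{\pm1\}^n:\ s_1+\cdots+s_n\in\{0,1\}\bigr\},
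\qquad |\Sigma_n|=\binom{n}{\lfloor n/2\rfloor}.
\]
Let $\mathcal O_s$ be the set of orthogonal $P$ with $KP=P\diag(s)$. Let
$\mathcal C_s$ be the set of $\vc$ for which $A(\vc)$ has simple eigenvalues
and its ordered eigenvector matrix lies in $\mathcal O_s$. The sets
$\mathcal C_s$ are disjoint open cones, not necessarily convex. They cover
$\R^n$ except for the zero set of a discriminant.

For $\mu\in\R^n$, not necessarily ordered, call $(\mu,s)$ \emph{realizable} if
$P^\top A(\vc)P=\diag(\mu)$ for some $\vc$ and some $P\in\mathcal O_s$. For
fixed $s$ these $\mu$ form a closed set, since $\|A(\vc)\|_F=\|\mu\|$. Put
\[
\Delta(s)=\min\{\|\mu-\lambda^*\|:\ (\mu,s)\text{ is realizable}\}.
\]
Landau's theorem \cite{Landau} says that $\Delta(s)=0$ for the alternating
pattern $s_i=(-1)^{n-i}$. The first lemma records the familiar conservation
of parity.

\begin{lemma}\label{lem:inv}
If $\vc^0\in\mathcal C_s$, then every Cayley iteration satisfies
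$P_k\in\mathcal O_s$ and $\varepsilon_k\ge\Delta(s)$ for all $k$.
\end{lemma}

\begin{proof}
If $P_k\in\mathcal O_s$, then $P_k^\top A(\vc)P_k$ commutes with $\diag(s)$ for
every $\vc$. So do $Y_k$ and its Cayley transform, whence
$P_{k+1}\in\mathcal O_s$. The inequality follows by applying the
Hoffman--Wielandt theorem to the even and odd blocks separately.
\end{proof}

We next show that a starting point can have any pattern. Identify $\R^n$ with
the space $\mathcal P_n$ of real polynomials of degree less than $n$, so that
$Kf=z^{n-1}f(1/z)$. A symmetric Toeplitz matrix $B$ is then the bilinear form
$(f,h)\mapsto\mathcal L_B(f(z)h(1/z))$, where
$\mathcal L_B(z^k)=B_{1,|k|+1}$ for $|k|<n$. We use Szeg\H{o} quadrature
\cite{JNT} in the following form. If $G$ is a positive definite real Toeplitz
matrix of order $n$ and $\tau=\pm1$, there is a real monic polynomial $\omega$
of degree $n$, with $\omega(0)=\tau$ and simple zeros on the unit circle, such
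that
\begin{equation}\label{eq:quad}
\mathcal L_G(z^k)=\sum_{\omega(\zeta)=0}w_\zeta\,\zeta^k
\quad(|k|<n),\qquad w_\zeta=w_{\bar\zeta}>0 .
\end{equation}

\begin{theorem}\label{th:all}
The cone $\mathcal C_s$ is nonempty for every $s\in\Sigma_n$.
\end{theorem}

\begin{proof}
We prove by induction that for every positive definite real Toeplitz $G$
there is a symmetric Toeplitz $T$ such that the pencil $T-\lambda G$ has
simple eigenvalues whose parities, in increasing order, are $s$. The case
$n=1$ is trivial, and $G=I$ gives the theorem.

For $n\ge2$, we cut $s$ into nonempty parts $(s^1,s^2)$ of lengths $n_1,n_2$,
and write $\omega=\omega_1\omega_2$ with real monic factors, so that
\[
\deg\omega_i=n-n_i,\qquad \omega_i(0)\,s^i\in\Sigma_{n_i},\qquad i=1,2.
\]
If $n$ is even, take $\tau=-1$. Then $\omega$ vanishes at $1$ and $-1$, and we
take $n_1=1$ and $\omega_2=z-s_1$. If $n$ is odd, take $\tau=1$. The only real
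zero is then $-1$, so $\omega$ has real monic factors of every degree, all with
constant term $1$. Cut after the first entry if $s_1=1$, and at the first
vanishing partial sum otherwise.

By \eqref{eq:quad}, the spaces $E_i=\omega_i\mathcal P_{n_i}$ are
$G$-orthogonal complements. Moreover $K(\omega_if)=\omega_i(0)\,\omega_iKf$,
where the last $K$ acts on $\mathcal P_{n_i}$. Let $T_0$ be the Toeplitz matrix
obtained by keeping only the zeros of $\omega_1$ in \eqref{eq:quad}. The pencil
$T_0-\lambda G$ has eigenvalue $0$ on $E_1$ and eigenvalue $1$ on $E_2$.

The restriction of a symmetric Toeplitz form $B$ to $E_i$ is the Toeplitz form
$B_i$ of order $n_i$ with functional $u\mapsto\mathcal L_B(\Omega_iu)$, where
$\Omega_i=\omega_i(z)\omega_i(1/z)$. As polynomials in $z+1/z$, $\Omega_1$ and
$\Omega_2$ are coprime and have degrees $n_2$ and $n_1$. Hence every polynomial
of degree less than $n$ in $z+1/z$ equals $\Omega_1u_1+\Omega_2u_2$ with
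$\deg u_i<n_i$. The map $B\mapsto(B_1,B_2)$ is thus injective, and it is
bijective by dimension.

By induction we can choose $B$ so that $B_i-\lambda G_i$ has simple eigenvalues
with pattern $\omega_i(0)s^i$ for $i=1,2$. Apply first-order perturbation theory
in $V^+$ and $V^-$. The eigenvalues of $T_0+tB-\lambda G$ are
$(i-1)+t\nu+o(t)$, where $\nu$ runs through the eigenvalues of
$B_i-\lambda G_i$, and the parities are multiplied by $\omega_i(0)$. For small
$t>0$ the pattern is $s$.
\end{proof}

\section{Non-Convergence Analysis}

In this section we derive necessary conditions for realizability, and then
show that few patterns satisfy them.

Put $N=2\lceil n/2\rceil$ and $S_N=[\sgn(i-j)]_{i,j=1}^N$, and let
$\one\in\R^n$ be the vector of ones. For even $n$ put $\widehat V^-=V^-$. For odd
$n$, regard $\R^n$ as the first $n$ coordinates of $\R^N$ and put
$\widehat V^-=V^-\oplus\R e_N$. The vector $e_N$ will act as an odd eigenvector
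with eigenvalue $\infty$. Since $KS_nK=-S_n$, the skew-symmetric matrix $S_N$
interchanges $V^+$ and $\widehat V^-$. Let $X:\widehat V^-\to V^+$ be its
restriction. Thus $Xy=S_ny$ for $y\in V^-$, and $Xe_N=-\one$ for odd $n$.

If $\zeta^N=-1$, then $(\zeta^j)_j$ is an eigenvector of $S_N$ with eigenvalue
$(\zeta+1)/(\zeta-1)$. Hence the singular values of $X$ are
\begin{equation}\label{eq:sv}
\gamma_j=\cot\frac{(2j-1)\pi}{2N}\le\frac nj,\qquad j=1,\ldots,N/2 .
\end{equation}
This list is closed under reciprocals, so $X^{-1}$ has the same singular values.

\begin{lemma}\label{lem:rank}
Let $T=A(\vc)$, and let $\phi$ be a complex rational function of degree at most
$k$ with no pole at $\infty$ or at an eigenvalue of $T$. Let $F_\pm$ be the
restrictions of $\phi(T)$ to the complexifications of $V^\pm$, with
$F_-e_N=\phi(\infty)e_N$ for odd $n$. Then $F_+X-XF_-$ has rank at most $k$.
\end{lemma}

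\begin{proof}
Write $T=L+L^\top$ with $L$ lower triangular Toeplitz. The matrix
$S_n+\one\one^\top$ is also lower triangular Toeplitz, so it commutes with $L$.
This relation and its transpose give the commutator identity
$[T,S_n]=[L^\top-L,\one\one^\top]$. Therefore $(TX-XT)y$ is a multiple of $\one$
for every $y\in V^-$.

Let $\phi=p/q$ in lowest terms, and write
$p(x)q(x')-q(x)p(x')=(x-x')\sum_{i,j<k}b_{ij}x^ix'^j$. On $V^-$,
\[
q(T)(F_+X-XF_-)q(T)=\sum_{i,j<k}b_{ij}\,T^i(TX-XT)T^j .
\]
The range lies in the span of $\one,T\one,\ldots,T^{k-1}\one$. For odd $n$, so
does $q(T)(F_+X-XF_-)e_N=-(p-\phi(\infty)q)(T)\one$. Since $q(T)$ is
invertible, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:det}
Let $(\mu,s)$ be realizable and $1\le k\le n$. Let $\phi$ be a rational function
of degree at most $k$ that is finite and nonzero on
$\{\mu_1,\ldots,\mu_n,\infty\}$, and suppose $\max|\phi|/\min|\phi|\le\kappa$ on
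this set. Then
\[
\left|\sum_{i=1}^ns_i\log\left|\frac{\phi(\mu_i)}{\phi(\infty)}\right|\right|
\le k\log\kappa+2k\log\frac{en}{k}.
\]
\end{lemma}

\begin{proof}
The sum equals $\log|\det E|$ for $E=X^{-1}F_+XF_-^{-1}$. By
Lemma~\ref{lem:rank}, $E-I$ has rank at most $k'=\min\{k,N/2\}$, so $\det E$ is a
product of $k'$ eigenvalues of $E$. The product inequalities of Weyl and Horn,
with \eqref{eq:sv}, give
\[
|\det E|\le\kappa^{k'}\prod_{j\le k'}\gamma_j^2
\le\kappa^k\Bigl(\frac{n^k}{k!}\Bigr)^2\le\kappa^k\Bigl(\frac{en}{k}\Bigr)^{2k}.
\]
The same argument applies to $E^{-1}$.
\end{proof}

\begin{corollary}\label{cor:trace}
Let $(\mu,s)$ be realizable and $1\le k\le n$. If $\psi$ is a real rational
function of degree at most $k$, with $|\psi|\le1$ on $\R$ and $\psi(\infty)=0$,
then
\[
\Bigl|\sum_{i=1}^ns_i\psi(\mu_i)\Bigr|\le6k\log\frac{5n}{k}.
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:det} to $\phi=1-\frac12e^{\ii\theta}\psi$ with $\kappa=3$,
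and use
\[
x=-\frac2\pi\int_0^{2\pi}\log\bigl|1-\tfrac12e^{\ii\theta}x\bigr|
\cos\theta\,d\theta,\qquad -1\le x\le1 .
\]
The resulting bound is $\frac{16}{\pi}k\log(\sqrt3\,en/k)$.
\end{proof}

For small $n$ we need an inequality with a precise constant. Given distinct
$\mu_1,\ldots,\mu_n$, put $z_l=(\mu_l-\ii)/(\mu_l+\ii)$. For odd $n$ put also
$z_N=1$ and $s_N=-1$. Let $d_{il}=|z_i-z_l|$. The second half of the next proof
is the usual comparison between a relative gain and a condition number;
cf.~\cite{NM}.

\begin{lemma}\label{lem:cross}
If $(\mu,s)$ is realizable with distinct $\mu_l$, and $s_i=1$, $s_j=-1$, then
\begin{equation}\label{eq:cross}
\prod_{l\le N,\ l\ne i,j}\Bigl(\frac{d_{jl}}{d_{il}}\Bigr)^{s_l}
\le\frac1{\sin^2(\pi/N)} .
\end{equation}
\end{lemma}

\begin{proof}
Express $X$ in real orthonormal eigenbases. Lemma~\ref{lem:rank} with
$\phi(x)=(x-\ii)/(x+\ii)$ shows that its entries have the form
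$X_{ab}=u_av_b/(z_a-z_b)$. No $u_a$ or $v_b$ vanishes, because $X$ is invertible.
These factors cancel in $X_{ij}(X^{-1})_{ji}$, and by Cauchy's determinant
formula the modulus of this product is the left side of \eqref{eq:cross}.

Let $x$ be column $j$ of $X$, and let $y^\top$ be row $j$ of $X^{-1}$. Since
$y^\top x=1$, the Kantorovich inequality for $X^\top X$ yields
\[
2|x_iy_i|-1\le\sum_a|x_ay_a|\le\|x\|\,\|y\|
\le\tfrac12(\gamma_1^2+\gamma_1^{-2}).
\]
Hence $|x_iy_i|\le(\gamma_1+\gamma_1^{-1})^2/4=1/\sin^2(\pi/N)$.
\end{proof}

\begin{theorem}\label{th:every}
For every $n\ge5$ and every $\lambda_1^*<\cdots<\lambda_n^*$ there is a pattern
$s$ with $\Delta(s)>0$. Consequently every Cayley iteration fails from every
point of the nonempty open cone $\mathcal C_s$.
\end{theorem}

\begin{proof}
Take $\mu=\lambda^*$ and $m=N/2\ge3$. The points $z_l$ are in cyclic order on the
unit circle, and we read indices modulo $N$. Let $a_k$ be the geometric mean of
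$d_{i,i+k}$ over $i$, so that $a_k=a_{N-k}$. For $2\le k\le N-2$, Ptolemy's
theorem gives
\[
d_{i,i+k}\,d_{i+1,i+k+1}
=d_{i,i+1}\,d_{i+k,i+k+1}+d_{i+1,i+k}\,d_{i,i+k+1}.
\]
The geometric mean is superadditive, so $a_k^2\ge a_1^2+a_{k-1}a_{k+1}$. Strict
log-concavity and symmetry imply $a_1<\cdots<a_m$. Hence
$a_k^2>a_1^2+a_{k-1}^2$ for $2\le k\le m-1$, and $a_{m-1}^2>(m-1)a_1^2$.

Define $N$ signs with sum zero by
\[
\sigma_0=\sigma_{\pm1}=1,\qquad \sigma_m=\sigma_{\pm(m-1)}=-1,\qquad
\sigma_l=-\sigma_{-l}=1\quad(2\le l\le m-2).
\]
For each $i$, consider the left side of \eqref{eq:cross} with
$s_{i+l}=\sigma_l$ and $j=i+m$. The geometric mean of these $N$ numbers is
\[
\prod_{0<|l|<m}\Bigl(\frac{a_{m-|l|}}{a_{|l|}}\Bigr)^{\sigma_l}
=\Bigl(\frac{a_{m-1}}{a_1}\Bigr)^4>(m-1)^2\ge\frac1{\sin^2(\pi/N)},
\]
because $\sin(\pi/(2m))\ge3/(2m)\ge1/(m-1)$. So one of the sign vectors violates
\eqref{eq:cross}. Reversing all signs and exchanging $i$ and $j$ leaves the
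product unchanged, so for odd $n$ we may assume $s_N=-1$. This gives
$s\in\Sigma_n$ with $\Delta(s)>0$. The last assertion follows from
Lemma~\ref{lem:inv} and Theorem~\ref{th:all}.
\end{proof}

To count patterns we need many test functions whose signed sums stay bounded,
however irregular the spectrum is. They are built greedily.

\begin{lemma}\label{lem:bumps}
Let $m\ge2$ be an integer, $n\ge6m$ and $k=\lfloor n/(6m)\rfloor$. There are
rational functions $\psi_1,\ldots,\psi_k$ such that
\begin{itemize}
\item[(a)] $\psi_\ell\ge0$ and $\sum_\ell\psi_\ell\le1$ on $\R$;
\item[(b)] each $\psi_\ell$ is at least $1/4$ at $m$ of the points
$\lambda_i^*$;
\item[(c)] for all signs $\epsilon_\ell$, the function
$\psi=\sum_\ell\epsilon_\ell\psi_\ell$ has degree at most $2k$, vanishes at
$\infty$, and satisfies $|\psi'|\le8/(mg)$ on $\R$.
\end{itemize}
\end{lemma}

\begin{proof}
Start with $\rho_1=1$. At step $\ell$, let
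$\mathcal I_\ell=\{i:\rho_\ell(\lambda_i^*)\ge1/2\}$. Choose a shortest interval
$[x_\ell-r_\ell,x_\ell+r_\ell]$ containing $m$ points $\lambda_i^*$ with
$i\in\mathcal I_\ell$, and put
\[
w_\ell(x)=\frac{r_\ell^2}{r_\ell^2+(x-x_\ell)^2},\qquad
\psi_\ell=\rho_\ell w_\ell,\qquad \rho_{\ell+1}=\rho_\ell-\psi_\ell .
\]
We first check that $k$ steps are possible. By minimality, a half-open interval
of length $2r_\ell$ contains fewer than $m$ points with index in
$\mathcal I_\ell$. Tiling $\R$ by such intervals gives
\[
\sum_{i\in\mathcal I_\ell}\psi_\ell(\lambda_i^*)
\le m\Bigl(1+2\sum_{j\ge1}\frac1{1+(2j-1)^2}\Bigr)\le3m .
\]
An index outside $\mathcal I_{\ell+1}$ has contributed more than $1/2$ to the
first $\ell$ of these sums. Therefore $|\mathcal I_{\ell+1}|\ge n-6m\ell$, which
is at least $m$ for $\ell<k$.

Properties (a) and (b), the degree bound and the value at $\infty$ follow from
the construction. For the derivative, write
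\[
\psi=\sum_{j<\ell}\epsilon_j\psi_j
+\rho_\ell\bigl(\epsilon_\ell w_\ell+(1-w_\ell)u_\ell\bigr),
\]
where $u_\ell\in[-1,1]$ involves only $w_{\ell+1},\ldots,w_k$. Regarding $\psi$ as
a polynomial in $w_1,\ldots,w_k$, we get
$|\partial\psi/\partial w_\ell|\le2\rho_\ell$. Also $|w_\ell'|\le w_\ell/r_\ell$
and $r_\ell\ge(m-1)g/2\ge mg/4$. Hence
$|\psi'|\le2\sum_\ell\psi_\ell/r_\ell\le8/(mg)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
For a positive integer $M$, let $\mathcal N(M)$ be the number of patterns $s$
with $\Delta(s)\le Mg\sqrt n$. For every $\lambda_1^*<\cdots<\lambda_n^*$,
\begin{equation}\label{eq:upper}
\mathcal N(M)\le2^{n+1}\exp(-10^{-13}n/M^2).
\end{equation}
On each of the other cones, every Cayley iteration has
$\varepsilon_k>Mg\sqrt n$ for all $k$. If the $\lambda_i^*$ are equally spaced and
$M\ge2$, then
\begin{equation}\label{eq:lower}
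\mathcal N(M)\ge2^nM^{-1}\exp(-2n/M^2).
\end{equation}
\end{theorem}

\begin{proof}
Put $m=10^8M^2$. If $n<6m$, then \eqref{eq:upper} is trivial. Otherwise apply
Lemma~\ref{lem:bumps}, note that $k\ge n/(12m)$, and define
\[
\Phi(s)=\sum_{\ell=1}^k\Bigl|\sum_{i=1}^ns_i\psi_\ell(\lambda_i^*)\Bigr|.
\]
Let $s$ be uniform on $\{\pm1\}^n$. Khintchine's inequality
$\mathbb E|\sum s_ix_i|\ge\|x\|/2$ and (b) give $\mathbb E\Phi\ge k\sqrt m/8$. By
(a), changing one sign changes $\Phi$ by at most $2$. The bounded differences
inequality yields
\begin{equation}\label{eq:mcd}
\mathbb P\bigl(\Phi\le k\sqrt m/16\bigr)
\le\exp\Bigl(-\frac{k^2m}{512n}\Bigr)\le\exp(-10^{-5}n/m).
\end{equation}

Now let $s\in\Sigma_n$ satisfy $\Phi(s)>k\sqrt m/16$. Choose the signs in (c) so
that $\sum_is_i\psi(\lambda_i^*)=\Phi(s)$. If $(\mu,s)$ is realizable, then
Corollary~\ref{cor:trace} and $m\ge10^8$ give
\[
\Bigl|\sum_is_i\psi(\mu_i)\Bigr|\le12k\log(30m)\le\frac{k\sqrt m}{32}.
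\]
Subtracting and using (c), we obtain
\[
\frac{8\sqrt n}{mg}\,\|\mu-\lambda^*\|>\frac{k\sqrt m}{32}
\ge\frac{n}{384\sqrt m}.
\]
Thus $\Delta(s)>g\sqrt{mn}/3072>Mg\sqrt n$. With \eqref{eq:mcd} this proves
\eqref{eq:upper}, and Lemma~\ref{lem:inv} gives the assertion on the residuals.

For \eqref{eq:lower}, consider the patterns whose partial sums all have modulus
at most $M-1$. If the $j$th plus sign or the $j$th minus sign is in position $i$,
then $|i-2j|\le M-1$. In the alternating pattern the corresponding sign is in
position $2j-1$ or $2j$. Permuting the eigenpairs of Landau's solution therefore
gives a realizable $(\mu,s)$ with $|\mu_i-\lambda_i^*|\le Mg$ for all $i$.

Each closed walk of length $n'=2\lfloor n/2\rfloor$ from the middle of a path with
$2M-1$ vertices gives such a pattern, after appending $+1$ if $n$ is odd. The two
extreme eigenvalues of the path show that the number of these walks is at least
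\[
\frac2M\Bigl(2\cos\frac{\pi}{2M}\Bigr)^{n'}\ge2^nM^{-1}\exp(-2n/M^2).\qedhere
\]
\end{proof}

By Theorem~\ref{th:all}, there is a probability density on $\R^n$ that gives all
the cones equal mass. It does not depend on $\lambda^*$. Since
$|\Sigma_n|\ge2^n/(n+1)$, we obtain the following.

\begin{corollary}
Draw $\vc^0$ from such a density. For every $\lambda_1^*<\cdots<\lambda_n^*$, with
probability at least $1-2(n+1)\exp(-10^{-13}n)$, all Cayley iterations from
$\vc^0$ satisfy $\varepsilon_k>g\sqrt n$ for all $k$.
\end{corollary}

\section{Isotropic Random Starting Points}

Give the space $\mathcal T$ of symmetric Toeplitz matrices the Frobenius inner
product, which does not depend on a choice of basis matrices. The \emph{solid
angle} of a cone is its standard Gaussian measure in $\mathcal T$. Under this
measure the $c_i$ are independent and centered, $c_1$ has variance $1/n$, and
$c_{k+1}$ has variance $1/(2(n-k))$ for $k\ge1$.

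The first lemma is a quantitative form of the theorem of Delsarte and Genin on
multiple eigenvalues.

\begin{lemma}\label{lem:cluster}
Let $(\mu,s)$ be realizable, $r>0$ and $R=300n^2r$. Suppose that every $\mu_i$
satisfies $|\mu_i-x_0|\le r$ or $|\mu_i-x_0|\ge R$. Then the sum $d$ of the $s_i$
over the first group satisfies $|d|\le1$.
\end{lemma}

\begin{proof}
Let $\phi(x)=(x-x_0-2re^{\ii\theta})/(x-x_0-\frac12Re^{\ii\theta})$. At every
$\mu_i$ and at $\infty$ we have $4r/(3R)\le|\phi|\le3$. By Jensen's formula, the
mean of $\log|\phi(\mu_i)|$ over $\theta$ is $-\log(75n^2)$ in the first group
and $0$ in the second. Averaging Lemma~\ref{lem:det} with $k=1$ gives
\[
|d|\log(75n^2)\le\log(75n^2)+\log(9e^2n^2)<2\log(75n^2).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gauss}
There are absolute constants $C,\beta>0$ such that, for $n\ge3$, the union of the
cones $\mathcal C_s$ with $\max_j|s_1+\cdots+s_j|\le1$ has solid angle at most
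$C(\log n)^{-\beta}$.
\end{lemma}

\begin{proof}
Let $T$ be standard Gaussian in $\mathcal T$. Put $t_*=14000$, and let $p$ be the
probability that a standard normal variable exceeds $t_*$. Fix an even integer
$b\ge t_*$ with $2/(b-1)<p/2$. Let $L$ be the largest integer with
$b^{4L}\le\log n$. By enlarging $C$ we may assume $L\ge1$. For $L<\ell\le2L$ put
\[
\sigma_\ell=b^\ell,\qquad f_\ell(A)=\tr\bigl(K\arctan(A/\sigma_\ell)\bigr).
\]
On the cones in question, summation by parts gives $|f_\ell|\le3\pi/2<5$. We show
that with high probability $|f_\ell(T)|>5$ for some $\ell$.

\emph{Step 1: directions that raise the even spectrum and lower the odd one.}
For integers $1\le j\le\log n$, put
\[
\alpha_j=e^j/n,\qquad
v_j=\sqrt{\alpha_j}\,\bigl(e^{-\alpha_j(i-1)}\bigr)_{i=1}^n,\qquad
H_j=v_jv_j^\top+Kv_jv_j^\top K .
\]
Then $H_j\succeq0$ and $KH_j\in\mathcal T$. Summing geometric series and using
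$x/3\le1-e^{-x}\le x$ on $[0,2]$, we find
\[
\tfrac13\le\|v_j\|^2\le\tfrac32,\qquad 0\le v_j^\top v_{j'}\le3e^{-|j-j'|/2}.
\]
The row sums of $[(v_j^\top v_{j'})^2]$ are less than $25$, so
$\|\sum_jx_jKH_j\|_F\le10\|x\|$. Define
\[
B_\ell=\frac1{10\sigma_\ell}\sum_{\sigma_\ell^2/2<j\le\sigma_\ell^2}KH_j,
\qquad \tau_\ell=\tr(KB_\ell).
\]
The ranges of $j$ are disjoint, and therefore
\begin{equation}\label{eq:B}
KB_\ell\succeq0,\qquad \sigma_\ell/30\le\tau_\ell\le\sigma_\ell,\qquad
\Bigl\|\sum_\ell t_\ell B_\ell\Bigr\|_F\le\|t\| .
\end{equation}

The seminorm $q_\ell(A)=(\tr(KB_\ell A^2)/\tau_\ell)^{1/2}$ is at most $\|A\|_F$.
Shifting $v_j$ by $n-d$ places in either direction leaves a vector of squared norm
at most $\min\{3/2,d\alpha_j\}$. Summing over the diagonals of $T$ gives
\[
\mathbb E\|Tv_j\|^2\le\frac3{2n}+\sum_{d=1}^{n-1}\min\{3/d,2\alpha_j\}\le9j .
\]
Since $\tr(H_jT^2)=2\|Tv_j\|^2$, it follows that
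$\mathbb E\,q_\ell(T)^2\le27\sigma_\ell^2$.

Differentiating on $V^+$ and $V^-$ separately, we have
\[
\partial_{B_j}f_\ell(A)
=\sigma_\ell^{-1}\tr\bigl(KB_j(I+A^2/\sigma_\ell^2)^{-1}\bigr).
\]
By \eqref{eq:B} and Jensen's inequality,
\begin{equation}\label{eq:der}
0\le\partial_{B_j}f_\ell(A)\le b^{\,j-\ell},\qquad
\partial_{B_\ell}f_\ell(A)\ge\frac1{30\,(1+q_\ell(A)^2/\sigma_\ell^2)} .
\end{equation}

\emph{Step 2: independent trials.} By the last inequality in \eqref{eq:B} we may
write $T=T_{L+1}$, where
\[
T_\ell=T_{\ell+1}+t_\ell B_\ell\qquad(L<\ell\le2L),
\]
the $t_\ell$ are independent standard normal variables, and $T_{2L+1}$ is an
independent centered Gaussian element of $\mathcal T$. Each $T_\ell$ has
covariance at most the identity. Let $\epsilon_\ell$ be the sign of
$f_\ell(T_{\ell+1})$, taken to be $1$ at zero. Call $\ell$ \emph{good} if
$\epsilon_\ell t_\ell\ge t_*$. Revealing $T_{2L+1},t_{2L},\ldots,t_{L+1}$ in this
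order shows that these events are independent and have probability $p$. By
Gaussian concentration and Hoeffding's inequality, outside an event of probability
\begin{equation}\label{eq:exc}
L\exp(-b^{2L}/2)+\exp(-L/2)+\exp(-p^2L/2)
\end{equation}
or less, we have $q_\ell(T_{\ell+1})\le7\sigma_\ell$ for all $\ell$, we have
$\sum_\ell|t_\ell|\le2L$, and at least $pL/2$ indices are good.

Assume these three properties. For $|t|\le t_*\le\sigma_\ell$ we have
$q_\ell(T_{\ell+1}+tB_\ell)\le8\sigma_\ell$. By \eqref{eq:der}, the function
$t\mapsto f_\ell(T_{\ell+1}+tB_\ell)$ is nondecreasing on $\R$ and has slope at
least $1/1950$ on $[-t_*,t_*]$. Hence $|f_\ell(T_\ell)|\ge7$ for good $\ell$. On
the other hand,
\[
\sum_\ell|f_\ell(T)-f_\ell(T_\ell)|
\le\sum_\ell\sum_{L<j<\ell}|t_j|\,b^{\,j-\ell}\le\frac{2L}{b-1}<\frac{pL}2 .
\]
So some good $\ell$ has $|f_\ell(T)|>6$. Finally, \eqref{eq:exc} decays
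exponentially in $L$, and $L>\log\log n/(4\log b)-1$.
\end{proof}

\begin{theorem}\label{th:angle}
Let $n\ge3$, let $x_1<\cdots<x_{\lceil n/2\rceil}$ have gaps at least $h>0$, and
put $\delta=10^{-3}h/n^2$. Suppose that the distinct prescribed eigenvalues satisfy
$|\lambda_i^*-x_{\lceil i/2\rceil}|\le\delta$ for all $i$. Then, outside a cone of
starting points of solid angle at most $C(\log n)^{-\beta}$, every Cayley iteration
has $\varepsilon_k>\delta$ for all $k$.
\end{theorem}

\begin{proof}
If $\Delta(s)\le\delta$, there is a realizable $(\mu,s)$ with
$|\mu_i-x_{\lceil i/2\rceil}|\le2\delta$. Since $h-2\delta\ge600n^2\delta$,
Lemma~\ref{lem:cluster} applies at each $x_j$ with $r=2\delta$, and gives
$s_{2j-1}+s_{2j}=0$ for $j\le n/2$. All partial sums of $s$ then have modulus at
most $1$. Now apply Lemmas~\ref{lem:gauss} and~\ref{lem:inv}.
\end{proof}

We do not know whether the solid angle also tends to zero for equally spaced
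eigenvalues, or when it is measured in the Euclidean norm of $\vc$.

\section{Examples}

Both examples use the data of \cite[Example 1]{LX}, namely $n=5$ and
\[
\lambda^*=(-5.2361,\,-1.5876,\,-0.7639,\,-0.5555,\,18.1431)^\top .
\]
The even and odd blocks of $A(\vc)$ are
\[
\begin{bmatrix}
c_1+c_5&c_2+c_4&\sqrt2c_3\\
c_2+c_4&c_1+c_3&\sqrt2c_2\\
\sqrt2c_3&\sqrt2c_2&c_1
\end{bmatrix},
\qquad
\begin{bmatrix}
c_1-c_5&c_2-c_4\\
c_2-c_4&c_1-c_3
\end{bmatrix}.
\]

EXAMPLE 1. For $\vc^0=-(1,0,2,0,8)^\top$, the even eigenvalues are $-3$ and
$-5\pm2\sqrt6$, and the odd ones are $1$ and $7$. The pattern is $(+,+,+,-,-)$. With
$\mu=\lambda^*$, $i=2$ and $j=6$, the left side of \eqref{eq:cross} is
\[
\frac{|\lambda_2^*-\lambda_4^*|\,|\lambda_2^*-\lambda_5^*|}
{|\lambda_2^*-\lambda_1^*|\,|\lambda_2^*-\lambda_3^*|}>6.7,
\]
while the right side is $4$. Hence every Cayley iteration fails from $\vc^0$ and
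from all nearby points.

EXAMPLE 2. In Table 1 of the arXiv version of \cite{LX}, four starting points need
between 5 and 13 iterations, but $\vc^0=(21,38,46,63,81)^\top$ needs 75. Its even
and odd characteristic polynomials are
\[
x^3-190x^2-6938x-57365\qquad\text{and}\qquad x^2+85x+875 .
\]
At $x=-20,-16,-13,0$ the cubic has signs $-,+,-,-$ and the quadratic has signs
$-,-,-,+$. The pattern is therefore $(-,+,+,-,+)$. By Lemma~\ref{lem:inv}, a small
residual forces the trace $2c_1-c_3-c_5$ of the odd block to be close to
$\lambda_1^*+\lambda_4^*=-5.7916$. At the reported limit
\[
(2.0000,\,3.2926,\,3.4471,\,4.9014,\,6.5529)^\top
\]
this trace is $-6.0000=\lambda_1^*+\lambda_3^*$. That run thus cannot occur in exact
arithmetic. A plausible explanation, which we have not tested, is that rounding
errors broke the symmetry during the extra iterations.

\end{document}
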